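# Coherent and Comonotonically Additive Extremile Regression in the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extremiles are recommended for measuring risk because they are both coherent and comonotonically additive. We determine how accurately a regression extremile can be estimated when the estimator, as a function of the responses, must itself have these two properties. We work in the linear model with $d$ covariates, a regular random design, bounded slopes, and i.i.d. errors with bounded density and third moment. Either property alone is compatible with the rate $n^{-1/2}$. The two together are not when $d\geqslant5$, even with Gaussian errors. Under both, the minimax rate for the expected maximum of $r\geqslant2$ responses is $n^{-1/2}\vee n^{-2r/(4+d(r-1))}$. For an extremile of noninteger power $r>1$, the minimax exponent is $\min\{1/2,\,2/d,\,(r+1)/(d+1)\}$. Among spectral risk measures with a bounded nonconstant spectrum, the expected maximum of two responses has the best exponent. Expected Shortfall has the worst, namely $\min\{1/2,\,2/(d+2)\}$. Under these constraints, every upper extremile therefore beats Expected Shortfall by a power of $n$ when $d\geqslant3$.

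**Keywords:** Choquet integral; Coherence; Comonotonic additivity; Expected Shortfall; Minimax rates; Regression extremiles.

## 1 Introduction

Extremile regression uses expected maxima to describe how covariates $X\in\mathbb R^d$ affect the tail of a response $Y$. For $\tau\in(1/2,1)$, put $r=\log(1/2)/\log\tau>1$, and let $q_t(x)$ be the $t$th quantile of $Y$ given $X=x$. The regression extremile of Daouia *et al.* [5, 6] is

$$\xi_\tau(x)=\int_0^1q_t(x)\,rt^{r-1}\,dt.\tag{1}$$

For integer $r$, this is the expected maximum of $r$ independent responses at $x$. It is an example of a spectral risk measure [1],

$$\rho(x)=\int_0^1q_t(x)J(t)\,dt,\tag{2}$$

where the spectrum $J$ is a nondecreasing probability density on $[0,1]$. We take $J$ bounded throughout and write $K(t)=\int_0^tJ$. Expected Shortfall (ES) corresponds to $J(t)=\alpha^{-1}\mathbb 1(t>1-\alpha)$ with $0<\alpha<1$.

Much of the case made for extremiles in [6] is axiomatic. Quantiles are not subadditive and expectiles are not comonotonically additive, whereas extremiles are both. For an insurer, this means that pooling two lines of business never raises the premium, and that cutting a claim into a deductible and an excess layer leaves the total premium unchanged. The premium actually charged is an estimate, however, so these guarantees hold only if the estimator satisfies the axioms.

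Without covariates there is no difficulty. Aichele *et al.* [2] studied the axioms at the level of estimators and showed that the permutation invariant, coherent and comonotonically additive ones are L-statistics with monotone weights. The sample extremile is one of them. With covariates, one may apply (1) to a nonnegatively weighted kernel estimator of the conditional distribution, at the cost of a nonparametric rate. The usual escape from this curse of dimensionality is a linear model, and Jiang *et al.* [9] obtained root-$n$ consistent linear extremile regression. To our knowledge, it has not been determined whether this escape is possible while keeping the axioms.

The purpose of this paper is to settle that question. We (i) prove a finite-sample inequality between the bias and the variance of any estimator satisfying the axioms; (ii) show that dropping either subadditivity or comonotonic additivity restores the root-$n$ rate; (iii) find the minimax exponent of every upper extremile, and the rate up to constants when $r$ is an integer; and (iv) find the best and worst exponents among all measures (2) other than the mean. Results (ii)–(iv) concern the linear location model of Section 3.1.

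Conflicts between risk axioms and statistical requirements are known for robustness [4] and elicitability [21], but those results do not restrict rates of convergence. Our fastest rate, $n^{-1/2}\vee n^{-4/(d+4)}$, is also the minimax rate for a constant error variance when the regression function is only Lipschitz (see [3] and its references). A barrier at dimension four is likewise known for difference-based variance estimators [16]. In those problems the regression function is nonparametric. Here it is linear, and the loss is caused by the axioms alone. The special role of integer powers is reminiscent of the estimation of $L_r$ norms [12].

Section 2 introduces the class of estimators and the bias–variance inequality. Section 3 treats extremiles and Section 4 general spectra. Section 5 discusses the scope of the results. Proofs are in the supplementary material.

## 2 Class of spectral regression estimators

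An estimator is a measurable function $T(y)=T(y;X_1,\dots,X_n)$, evaluated at $y=(Y_1,\dots,Y_n)$. Its dependence on the covariates is unrestricted.

**Definition 1** *Consider the following properties, required for all covariate values and all $y,y'\in\mathbb R^n$:*

*(A1) $T(y)\leqslant T(y')$ if $y\leqslant y'$, and $T(a\mathbf 1+\lambda y)=a+\lambda T(y)$ for $a\in\mathbb R$, $\lambda\geqslant0$;*

*(A2) $T(y+y')\leqslant T(y)+T(y')$;*

*(A3) $T(y+y')=T(y)+T(y')$ if $(y_i-y_j)(y_i'-y_j')\geqslant0$ for all $i,j$.*

*We call $T$ coherent if it satisfies (A1) and (A2), Choquet if it satisfies (A1) and (A3), and spectral if it satisfies all three.*

These are the axioms of [2], written for losses and without permutation invariance. Each class is closed under convex combinations whose weights depend only on the covariates. The following representation is classical.

**Proposition 1** (Schmeidler [19], Lovász [13]) *$T$ is Choquet if and only if*

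$$T(y)=\int_{\mathbb R}\{v(\omega(t))-\mathbb 1(t<0)\}\,dt,\qquad\omega_i(t)=\mathbb 1(y_i>t),\tag{3}$$

*for a nondecreasing $v:\{0,1\}^n\to[0,1]$, depending on the covariates, with $v(\mathbf 0)=0$ and $v(\mathbf 1)=1$. It is spectral if and only if $v$ is also submodular, that is, $v(\omega\vee\omega')+v(\omega\wedge\omega')\leqslant v(\omega)+v(\omega')$.*

Let $V(p)=\mathbb E\,v(\omega)$, where the $\omega_i$ are independent Bernoulli variables with means $p_i$. The Hessian of a translation equivariant submodular function is a graph Laplacian, a fact familiar from discrete convex analysis [17]. We need it in the following form.

**Proposition 2** *Fix the covariates and let $T$ be spectral. Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d., with a finite mean and a bounded density $f$. Then $\Gamma(z)=\mathbb E\,T(z+\varepsilon)$ is twice continuously differentiable, $0\leqslant\partial_i\Gamma\leqslant1$, and*

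$$e^T\nabla^2\Gamma(z)\,e=\sum_{i<j}a_{ij}(e_i-e_j)^2,\qquad e\in\mathbb R^n,\tag{4}$$

*where, with $p_i(t)=\mathbb P(z_i+\varepsilon_i>t)$,*

$$a_{ij}=-\int_{\mathbb R}\partial_i\partial_jV(p(t))\,f(t-z_i)f(t-z_j)\,dt\in[0,\sup f].\tag{5}$$

One may read $a_{ij}$ as the intensity with which $T$ compares observations $i$ and $j$. Some comparisons are needed to measure risk beyond the mean. A comparison between distant covariate values mistakes trend for risk, and these mistakes cannot cancel because $a_{ij}\geqslant0$. Close pairs avoid the bias but are scarce. Our first theorem makes this precise.

**Theorem 1** *Let $Y_i=b^TX_i+Z_i$, where the $Z_i$ are independent standard normal variables, independent of the design. The design may be fixed or random, with finite second moments. Let $T$ be spectral, let $c_0>0$, and put*

$$\beta=\sup_{|b|\leqslant1}|\mathbb E_bT-c_0|,\qquad s^2=\sup_{|b|\leqslant1}\operatorname{Var}_bT,\qquad N(h)=\sum_{i<j}\mathbb P(|X_i-X_j|\leqslant h).$$

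*Then, for every $h>0$,*

$$c_0\leqslant\left(5+\frac{8d}{h^2}\right)\beta+2s\sqrt{N(h)}.\tag{6}$$

The theorem applies with $c_0=\rho(0)$, which is positive for every measure (2) except the mean. Fixing the intercept at 0 and the error variance at 1 is only a normalization, in view of (A1).

**Corollary 1** *In the setting of Theorem 1, let $R^2=\sup_{|b|\leqslant1}\mathbb E_b(T-c_0)^2$.*

*(i) If the $X_i$ are i.i.d. with a bounded density, then either $\beta>c_0/20$ or $s\beta^{d/4}\geqslant c/n$. Hence $R\geqslant c'n^{-4/(d+4)}$. The positive constants $c,c'$ depend only on $c_0$, $d$ and the bound on the density.*

*(ii) If the $X_i$ are i.i.d. $\mathcal N(0,I_d)$ and $n\leqslant e^{d/7}$, then $R\geqslant c_0/23$.*

In the classical Gaussian linear model, a spectral estimator thus cannot have error $O(n^{-1/2})$ when $d\geqslant5$. It also needs a sample size exponential in $d$ to be accurate at all.

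## 3 Estimation method

### 3.1 Model assumption

We place the point of interest at the origin and observe $n$ independent copies of $(X,Y)$, where:

(C1) $X$ has bounded support and a bounded density, which is bounded away from zero on $[-1,1]^d$;

(C2) $Y=b^TX+\varepsilon$ with $|b|\leqslant1$. The error $\varepsilon$ is independent of $X$, has a density bounded by $M$, and satisfies $\mathbb E|\varepsilon|^3\leqslant M$.

Here $M\geqslant2$ is fixed and the intercept is included in $\varepsilon$, so that $\rho(x)=\rho(0)+b^Tx$. For a fixed design law satisfying (C1), define

$$R(T)=\sup_{\text{(C2)}}\left[\mathbb E\{T-\rho(0)\}^2\right]^{1/2},\qquad\mathcal R_n(\rho)=\inf_{T\text{ spectral}}R(T).$$

From now on, $n$ is sufficiently large, and $c,C$ are positive constants that may depend on $d$, $M$, $J$ and the design law. The lower bounds allow that law to be known. Our estimators do not use it.

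All the constructions share a final step. Let $U$ range over the $2^d$ open unit cubes of $[-1,1]^d$ with a vertex at the origin. From the observations in $U$ we build an estimator $T_U$ of $\rho(x_U)$, where $x_U\in U$ is determined by the covariates. There is one point $x_U$ in each orthant, so no hyperplane strictly separates these points from the origin. Hence there are convex weights $\lambda_U$ with $\sum\lambda_Ux_U=0$. We take those of least Euclidean norm and set

$$T=\sum_U\lambda_UT_U,\qquad\text{so that}\qquad T-\rho(0)=\sum_U\lambda_U\{T_U-\rho(x_U)\}.\tag{7}$$

If some $T_U$ is undefined for lack of data, we set $T=Y_1$. When describing $T_U$, we relabel the observations in $U$ as $1,\dots,N$ and write $\bar X$ for their mean covariate.

### 3.2 Dropping one axiom

The concave function $g(p)=1-K(1-p)$ can be written as

$$g(p)=\int\min(1,p/\alpha)\,\mu(d\alpha),\qquad\text{with}\quad\int\alpha^{-1}\mu(d\alpha)=\|J\|_\infty,$$

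for a probability measure $\mu$ on $(0,1]$. The Rockafellar–Uryasev formula [18], combined with linear quantile regression [11], suggests

$$T_U=\int\inf_{q\text{ affine}}\frac1N\sum_{i=1}^N\left\{q(X_i)+\frac{(Y_i-q(X_i))_+}{\alpha}\right\}\mu(d\alpha).\tag{8}$$

Alternatively, one may minimize separately at each response level, as in maximum score estimation [15]. Put

$$\mathcal L_\alpha(z,\omega)=\frac1N\sum_{i=1}^N\left\{z_i+\frac{\omega_i(1-z_i)}\alpha\right\},\qquad\mathcal H=\left\{(\mathbb 1(q(X_i)>0))_{i\leqslant N}:q\text{ affine}\right\},$$

and let $T_U$ be given by (3) with

$$v(\omega)=\int\min_{z\in\mathcal H}\mathcal L_\alpha(z,\omega)\,\mu(d\alpha).\tag{9}$$

In both cases $x_U=\bar X$.

**Theorem 2** *Assume (C1)–(C2). The estimator built from (8) is coherent, and the one built from (9) is Choquet. Both satisfy $R(T)\leqslant Cn^{-1/2}$, for every $d$. Every estimator satisfies $R(T)\geqslant cn^{-1/2}$.*

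The obstruction in Corollary 1 is therefore due to the combination of (A2) and (A3).

### 3.3 Matched groups and main results

For integer $r$, it is natural to average the maxima of groups of $r$ neighboring observations, in the spirit of multi-observation regression [8]. The next identity extends this to all $r$. Let $m=\lceil r\rceil$. For $k\geqslant m$, let $L_k(y_1,\dots,y_k)$ be the average of the $k-m+1$ largest arguments. Write $(a)_j=a(a+1)\cdots(a+j-1)$, with $(a)_0=1$.

**Proposition 3** *Let $Y_x^1,Y_x^2,\dots$ be independent draws from the law of $Y$ given $X=x$, assumed to have a finite mean. Then*

$$\xi_\tau(x)=\sum_{k\geqslant m}\pi_k\,\mathbb E\,L_k(Y_x^1,\dots,Y_x^k),\qquad\pi_k=r(r-1)(m-2)!\,\frac{(k-m+1)\,(m-r)_{k-m}}{k!}.$$

*The $\pi_k$ are nonnegative, sum to 1, and are $O(k^{-r})$. If $r$ is an integer, then $\pi_r=1$.*

The *mixture estimator* is defined as follows. For $m\leqslant k\leqslant N/2$, cut $U$ into cubes of side $1/\lfloor(N/(2k))^{1/d}\rfloor$. In each cube, form as many disjoint groups of $k$ observations as possible, in index order. Let $T_{U,k}$ be the average of $L_k$ over all these groups, and $x_{U,k}$ the mean of the covariates used. For $k>N/2$, let $T_{U,k}$ be the mean response in $U$ and $x_{U,k}=\bar X$. Finally, set

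$$T_U=\sum_{k\geqslant m}\pi_kT_{U,k},\qquad x_U=\sum_{k\geqslant m}\pi_kx_{U,k}.$$

When $r$ is an integer and $d\geqslant5$, it pays to discard most of the sample and keep only unusually tight groups. For integers $\nu\geqslant2$, put

$$\kappa_\nu=\frac{2\nu}{4+d(\nu-1)}.$$

The *sparse estimator* cuts $U$ into cubes of side $h=1/\lceil n^{\kappa_r/2}\rceil$ and takes the first $r$ observations from each cube that has at least $r$. Then $T_U$ is the average of the group maxima, and $x_U$ is the mean of the covariates used.

Each $L_k$ is a maximum of averages and also a linear combination of order statistics. Both estimators are therefore spectral.

**Theorem 3** *Assume (C1)–(C2) and let $\tau\in(1/2,1)$.*

*(i) If $r$ is an integer, then*

$$c\,n^{-\min(1/2,\,\kappa_r)}\leqslant\mathcal R_n(\xi_\tau)\leqslant C\,n^{-\min(1/2,\,\kappa_r)}.$$

*The upper bound is attained by the mixture estimator if $d\leqslant4$, and by the sparse estimator if $d\geqslant5$.*

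*(ii) If $r$ is not an integer, let $\kappa=\min\{1/2,\ 2/d,\ (r+1)/(d+1)\}$. Then, for every $\delta>0$,*

$$c_\delta\,n^{-\kappa-\delta}\leqslant\mathcal R_n(\xi_\tau)\leqslant C\,n^{-\kappa},$$

*with an extra factor $\log n$ on the right if $r=1+2/d$. The upper bound is attained by the mixture estimator.*

For $d\geqslant5$, $\kappa_\nu$ decreases strictly from $4/(d+4)$ towards $2/d$. The exponent thus jumps upwards exactly at the levels $\tau$ for which the extremile is an expected maximum.

Confidence intervals of the kind used in [6] also require a negligible bias. For that purpose the critical dimension is the same at every level.

**Corollary 2** *Assume (C1) and let $\tau\in(1/2,1)$. There are spectral estimators of $\xi_\tau(0)$ with root mean squared error $O(n^{-1/2})$ and bias $o(n^{-1/2})$, uniformly over (C2), if and only if $d\leqslant3$.*

## 4 General spectral regression

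### 4.1 Estimation procedure

The function (9) need not be submodular, because half-spaces are not closed under unions and intersections. We replace them by unions of dyadic cubes and add a penalty.

Consider the tree of dyadic subcubes $Q$ of $U$, down to side $h=2^{-j_0}\asymp(\log n/n)^{1/(d+2)}$. Let $Q^+$ be the parent of $Q$, let $N_Q$ be the number of observations in $Q$, and put $\gamma_Q=3\sqrt{N_Q\log n}$. A labeling $z$ gives each cube a value $z_Q\in\{0,1\}$, and $z_i$ denotes the label of the smallest cube containing $X_i$. The *tree estimator* has $x_U=\bar X$, and $T_U$ given by (3) with

$$v(\omega)=\int\min_z\left\{\mathcal L_\alpha(z,\omega)+\frac{P(z)}{\alpha N}\right\}\mu(d\alpha),\qquad P(z)=\sum_{Q\neq U}\gamma_Q|z_Q-z_{Q^+}|.\tag{10}$$

This is a level-by-level form of quantile regression with a total variation penalty (see [14]). Its analysis borrows the dyadic summation of Dudley [7].

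### 4.2 The best and the worst spectra

**Theorem 4** *Assume (C1)–(C2), and let $\rho$ have a bounded spectrum and differ from the mean.*

*(i) The tree estimator is spectral and attains the upper bound in*

$$c\,n^{-\min\{1/2,\,4/(d+4)\}}\leqslant\mathcal R_n(\rho)\leqslant C\,n^{-\min\{1/2,\,2/(d+2)\}}(\log n)^{3/2}.$$

*(ii) If $J$ has a jump in $(0,1)$, as it does for ES, then*

$$\mathcal R_n(\rho)=n^{-\min\{1/2,\,2/(d+2)\}+o(1)}.$$

*(iii) Let $d\geqslant5$ and $\nu\geqslant2$. If $K$ is not a polynomial of degree less than $\nu$, then $\mathcal R_n(\rho)\geqslant c_\nu n^{-\kappa_\nu}$. Moreover, $\mathcal R_n(\rho)=O(n^{-4/(d+4)})$ if and only if $\rho$ is a convex combination of the mean and $\xi_{1/\sqrt2}$.*

| | $d=2$ | $d=3$ | $d=4$ | $d=6$ | $d=12$ |
|---|---|---|---|---|---|
| Extremile, $r=2$ | 1/2 | 1/2 | 1/2 | 2/5 | 1/4 |
| Extremile, $r=3$ | 1/2 | 1/2 | 1/2 | 3/8 | 3/14 |
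| Extremile, $r=5/2$ | 1/2 | 1/2 | 1/2 | 1/3 | 1/6 |
| Extremile, $r=5/4$ | 1/2 | 1/2 | 9/20 | 9/28 | 1/6 |
| Expected Shortfall | 1/2 | 2/5 | 1/3 | 1/4 | 1/7 |

Table 1: *The limit of $-\log\mathcal R_n/\log n$ under (C1)–(C2). Every entry becomes $1/2$ if (A2) or (A3) is dropped.*

## 5 Concluding remarks

With five or more covariates, and for any measure (2) except the mean, an estimator satisfying (A1) can have any two of the following three properties: subadditivity, comonotonic additivity and the root-$n$ rate. It cannot have all three.

The results also give a reason to prefer extremiles to ES, although the two satisfy the same axioms as population quantities. When the estimator must satisfy them too, every upper extremile can be estimated faster than ES by a power of $n$, from dimension three onwards. This does not depend on a vanishing density at the relevant quantile, since the lower bound for ES uses only densities between $1/2$ and $3/2$ on $[0,1]$.

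Some limits should be stated. For noninteger $r$ and for ES we have in general found the exponent, but not the exact subpolynomial factor. For most other spectra the exponent is only bracketed. Smoothness assumptions on the error density might change the finer exponents, though not the Gaussian barrier of Corollary 1. Finally, the lower bounds pass to every model containing (C2), including heteroscedastic ones, whereas the matching upper bounds are proved for (C2) only.

# Supplementary Material

## A Proofs

We write $\mathbf X$ for the design matrix and $\Delta$ for the Laplace operator.

**Proof of Proposition 2.** By (3) and Fubini's theorem,

$$\Gamma(z)=\int\{V(p(t))-\mathbb 1(t<0)\}\,dt.$$

The polynomial $V$ is affine in each variable. Its derivative $\partial_iV$ is the expectation of a first difference of $v$, so it lies in $[0,1]$. For $i\neq j$,

$$-\partial_i\partial_jV(p)=\mathbb E\,w_{ij}(\omega),\qquad w_{ij}(\omega)=v(\omega^{10})+v(\omega^{01})-v(\omega^{11})-v(\omega^{00}),\tag{A.1}$$

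where the superscripts prescribe coordinates $i$ and $j$. Submodularity and monotonicity give $0\leqslant w_{ij}\leqslant1$.

Changing $z_i$ changes only $p_i$, which is absolutely continuous in $z_i$ with derivative $f(t-z_i)$. Fubini's theorem and the continuity of translations in $L^1$ yield the continuous derivative

$$\partial_i\Gamma(z)=\int\partial_iV(p(t))f(t-z_i)\,dt\in[0,1].$$

The same argument, with continuity of translations in $L^2$, shows that $\partial_j\partial_i\Gamma=-a_{ij}$ for $j\neq i$, and that this derivative is continuous. By (A1), $\partial_i\Gamma(z)=\partial_i\Gamma(z-z_i\mathbf 1)$. The right-hand side is a continuously differentiable function of $(z_j-z_i)_{j\neq i}$. Hence $\partial_i^2\Gamma=\sum_{j\neq i}a_{ij}$, which gives (4). ∎

The lower bounds use the following maximum principle.

**Lemma A.1.** *Let $\Phi\in C^2(\mathbb R^d)$ satisfy $|\Phi-a|\leqslant\beta<\beta'$ on the closed unit ball, for some $a\in\mathbb R$. Then there is $b$ with $|b|<1$, $\nabla\Phi(b)=4\beta'b$ and $\Delta\Phi(b)\leqslant4d\beta'$.*

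**Proof of Lemma A.1.** The function $\Phi(b)-2\beta'|b|^2$ is at least $a-\beta$ at the origin and is smaller than $a-\beta$ on the unit sphere. It therefore has an interior maximum. □

**Proof of Theorem 1.** Define $\Gamma$ with Gaussian errors, conditionally on $\mathbf X$. By homogeneity, $\sigma\Gamma(z/\sigma)=\mathbb E\,T(z+\sigma Z)$. Differentiating at $\sigma=1$ and using the heat equation gives

$$\Gamma(z)-z^T\nabla\Gamma(z)=\Delta\Gamma(z)=2\sum_{i<j}a_{ij}.$$

Let $\Phi(b)=\mathbb E_bT=\mathbb E\,\Gamma(\mathbf Xb)$. The bounds in Proposition 2 allow two differentiations under the expectation. With $a_{ij}$ evaluated at $z=\mathbf Xb$, we obtain

$$\Phi(b)-b^T\nabla\Phi(b)=2\,\mathbb E\sum_{i<j}a_{ij},\qquad\Delta\Phi(b)=\mathbb E\sum_{i<j}a_{ij}|X_i-X_j|^2.\tag{A.2}$$

Take $\beta'>\beta$ and the point $b$ of Lemma A.1. The first identity gives

$$2\,\mathbb E\sum_{i<j}a_{ij}\geqslant c_0-5\beta'.$$

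By the second identity and $a_{ij}\geqslant0$, the pairs at distance greater than $h$ contribute at most $4d\beta'/h^2$ to $\mathbb E\sum_{i<j}a_{ij}$.

For the other pairs, differentiating the Gaussian density shows that $a_{ij}=-\mathbb E(TZ_iZ_j\mid\mathbf X)$. The products $Z_iZ_j$, $i<j$, are centered and orthonormal. These pairs therefore contribute

$$-\mathbb E\Big[(T-\mathbb ET)\sum_{i<j}Z_iZ_j\mathbb 1(|X_i-X_j|\leqslant h)\Big]\leqslant s\sqrt{N(h)}.$$

Letting $\beta'\downarrow\beta$ proves (6). ∎

**Proof of Corollary 1.** In (i), $N(h)\leqslant Cn^2h^d$, and letting $h\to0$ in (6) excludes $\beta=0$. If $\beta\leqslant c_0/20$, choose $h^2=32d\beta/c_0$. Then (6) gives $c_0\leqslant4s\sqrt{N(h)}\leqslant Cns\beta^{d/4}$. The bound on $R$ follows from $R\geqslant\max(\beta,s)$.

In (ii), take $h^2=d/2$. Chernoff's bound gives

$$\mathbb P(|X_1-X_2|\leqslant h)=\mathbb P(\chi_d^2\leqslant d/4)\leqslant(e^{3/4}/4)^{d/2}\leqslant e^{-2d/7}.$$

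Thus $N(h)\leqslant1$, and $c_0\leqslant21\beta+2s\leqslant23R$. ∎

In the proofs of upper bounds we argue conditionally on $\mathbf X$, and $\|\cdot\|_2$ is the conditional $L^2$ norm. We may assume that every cube $U$ contains $N\geqslant cn$ observations. Indeed, the complementary event has exponentially small probability, while (A1) gives $|T|\leqslant\max|Y_i|$ and hence $\mathbb E(T^2\mid\mathbf X)\leqslant Cn$. By (7), it suffices to bound $T_U-\rho(x_U)$.

Put $p_i(t)=\mathbb P(Y_i>t\mid X_i)$ and $G_\alpha(t)=N^{-1}\sum_i\min(1,p_i(t)/\alpha)$. We have $\rho(X_i)=\int\{g(p_i(t))-\mathbb 1(t<0)\}dt$, and $\rho$ is affine, so

$$\rho(\bar X)=\iint\{G_\alpha(t)-\mathbb 1(t<0)\}\,dt\,\mu(d\alpha).\tag{A.3}$$

By Markov's inequality,

$$\sum_{i=1}^Np_i(t)\{1-p_i(t)\}\leqslant CN(1+|t|)^{-3}.\tag{A.4}$$

Finally, $G_\alpha(t)$ is the minimum of $\mathcal L_\alpha(z,p(t))$ over $z\in\{0,1\}^N$. It is attained at $z_i^*=\mathbb 1(t<q_{1-\alpha}(X_i))$, with the convention $q_0=-\infty$.

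**Proof of Theorem 2.** The objective in (8) is at least the mean response, so its infimum is finite. It is nondecreasing in the responses and sublinear in the pair formed by the responses and $q$. It increases by $a$ when $a$ is added to both. Thus (8) is coherent. The function (9) is nondecreasing, with $v(\mathbf 0)=0$ and $v(\mathbf 1)=1$, so it defines a Choquet estimator.

Let

$$\Xi(t)=\max_{z\in\mathcal H}\Big|\sum_i(1-z_i)\{\omega_i(t)-p_i(t)\}\Big|.$$

For $z\in\mathcal H$, replacing $\omega(t)$ by $p(t)$ changes $\mathcal L_\alpha$ by at most $\Xi(t)/(\alpha N)$. Since $z^*\in\mathcal H$, (A.3) shows that the estimator based on (9) satisfies

$$|T_U-\rho(\bar X)|\leqslant\frac{\|J\|_\infty}N\int\Xi(t)\,dt.\tag{A.5}$$

The objective in (8) equals $\int\{\mathcal L_\alpha(z^q(t),\omega(t))-\mathbb 1(t<0)\}dt$, where $z_i^q(t)=\mathbb 1(t<q(X_i))$ defines an element of $\mathcal H$. With $p(t)$ in place of $\omega(t)$, its infimum is $\int\{G_\alpha(t)-\mathbb 1(t<0)\}dt$. This is reached at $q=q_{1-\alpha}$, or as $q\to-\infty$ if $\alpha=1$. Hence (A.5) holds for (8) too.

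Half-spaces form a VC class. The maximum over half-spaces of an absolute Rademacher sum on $l$ points therefore has $L^2$ norm at most $C\sqrt l$ [20, Sections 2.2 and 2.6]. Symmetrize with an independent copy $\omega'$ and apply this to the points where $\omega_i\neq\omega_i'$. This gives $\|\Xi(t)\|_2^2\leqslant C\sum_ip_i(1-p_i)$. By (A.4), (A.5) and Minkowski's inequality, $R(T)\leqslant Cn^{-1/2}$.

For the lower bound, take $b=0$ and the error distribution functions $t+\theta t(1-t)$ on $[0,1]$, with $\theta\in\{0,n^{-1/2}\}$. Their chi-squared divergence is $1/(3n)$. By convexity of $K$, the two values of $\rho(0)$ differ by at least $n^{-1/2}\int_0^1J(t)t(1-t)\,dt$. Le Cam's two-point inequality concludes. ∎

**Proof of Proposition 3.** An observation enters $L_k$ when at least $m-1$ others lie below it. Representing the observations as quantile transforms of uniform variables, we get $\mathbb EL_k=\int_0^1q_t(x)J_k(t)\,dt$, where

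$$J_k(t)=\frac{k\,\mathbb P\{\mathrm{Bin}(k-1,t)\geqslant m-1\}}{k-m+1},\qquad J_k'(t)=\frac{k!\;t^{m-2}(1-t)^{k-m}}{(m-2)!\,(k-m+1)!}.$$

The binomial series $t^{r-m}=\sum_{j\geqslant0}(m-r)_j(1-t)^j/j!$ has nonnegative terms and yields

$$r(r-1)t^{r-2}=\sum_{k\geqslant m}\pi_kJ_k'(t).$$

Integrating from 0 gives $rt^{r-1}=\sum\pi_kJ_k(t)$, and integrating again gives $\sum\pi_k=1$. The identity for $\xi_\tau$ follows from Fubini's theorem. For noninteger $r$, Stirling's formula gives $(m-r)_{k-m}/k!\asymp k^{-r-1}$. For integer $r$, this quantity vanishes when $k>m$. ∎

We now extend Theorem 1 from pairs to groups of any size. Call $\Psi:\mathbb R\to[0,\infty)$ *admissible* if it is $\frac12$-Lipschitz and vanishes outside $[0,1]$. For $|\theta|\leqslant1$, the distribution function $F_\theta(t)=t+\theta\Psi(t)$ on $[0,1]$ has a density $f_\theta$ with values in $[1/2,3/2]$ there. It is thus allowed by (C2). Under this error law, $\rho(0)$ equals

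$$\varrho(\theta)=1-\int_0^1K(t+\theta\Psi(t))\,dt.$$

**Lemma A.2.** *Assume (C1). Fix an integer $\nu\geqslant2$, a function $\phi\in C_c^\infty(-1,1)$, and $\delta,A>0$. Let $\Psi$ be admissible, with $\Psi\leqslant u$ and $4\Psi(t)^2\leqslant\chi\,t(1-t)$ on $[0,1]$, where $\chi\leqslant1$. Let $T$ be spectral, $R=R(T)$ and $h>0$. Then*

$$\Big|\int\phi^{(\nu)}\varrho\Big|\leqslant C\left\{R+\Lambda\frac{u^2}{h^2}R+\min(R,\chi^{\nu/2})\sqrt{n(nh^d)^{\nu-1}}+n^{-A}\right\}\tag{A.6}$$

*holds in each of the following cases:*

*(a) $nh^d\leqslant n^{-\delta}$ and $\Lambda=1$;*

*(b) $nh^d\chi\leqslant1$ and $\Lambda=n^\delta$.*

*The constant $C$ does not depend on $n$, $h$, $u$, $\chi$, $\Psi$ or $T$.*

**Proof of Lemma A.2.** *Step 1: choice of the slope.* Let $\Phi(b,\theta)=\mathbb E_{b,\theta}T$, so that $|\Phi(b,\theta)-\varrho(\theta)|\leqslant R$ for $|b|\leqslant1$. The second identity in (A.2) uses only (4), so it holds here. Apply Lemma A.1 to $b\mapsto\frac12\int_{-1}^1\Phi(b,\theta)\,d\theta$, with $\beta'=2R$, which is positive by Theorem 2. We obtain a slope $b$, fixed from now on, for which

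$$\int_{-1}^1\mathbb E\sum_{i<j}a_{ij}|X_i-X_j|^2\,d\theta\leqslant CR.\tag{A.7}$$

*Step 2: decomposition of the $\nu$th derivative.* All responses lie in a fixed interval $I=[-t_1,t_1]$, so

$$\Phi(b,\theta)=-t_1+\mathbb E\int_IV(p)\,dt,\qquad p_i=1-F_\theta(t-b^TX_i).$$

Fix $t$ and $\mathbf X$. Put $\Psi_i=\Psi(t-b^TX_i)$ and $D_i=-\Psi_i\,\partial/\partial p_i$. On polynomials that are affine in each $p_i$, these operators commute, $D_i^2=0$, and $\partial_\theta=\sum_iD_i$. Define

$$\mathcal N_i=\{j\neq i:|X_j-X_i|\leqslant h\},\qquad A_i=\sum_{j\in\mathcal N_i}D_j,\qquad B_i=\sum_{j:\,|X_j-X_i|>h}D_j.$$

Then $D_i\partial_\theta=D_i(A_i+B_i)$. Telescoping $(A_i+B_i)^{\nu-1}-A_i^{\nu-1}$ gives

$$\partial_\theta^\nu V=\sum_iD_iA_i^{\nu-1}V+\sum_{l=0}^{\nu-2}\partial_\theta^{\nu-2-l}\sum_iA_i^lD_iB_iV.$$

Integrate over $t$ and $\mathbf X$, multiply by $\phi$, and integrate by parts in $\theta$. This yields

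$$\Big|\int\phi^{(\nu)}\varrho\Big|\leqslant C\Big\{R+\sup_\theta|S(\theta)|+\sum_{l=0}^{\nu-2}\int_{-1}^1|S_l(\theta)|\,d\theta\Big\},\tag{A.8}$$

where

$$S=\mathbb E\int_I\sum_iD_iA_i^{\nu-1}V\,dt,\qquad S_l=\mathbb E\int_I\sum_iA_i^lD_iB_iV\,dt.$$

To bound these terms, let $\omega_j=\mathbb 1(Y_j>t)$ and

$$\zeta_j=\frac{\Psi_j(p_j-\omega_j)}{p_j(1-p_j)},$$

with $\zeta_j=0$ if $\Psi_j=0$. On $[0,1]$ we have $F_\theta(t)\geqslant t/2\geqslant\Psi(t)$ and $1-F_\theta(t)\geqslant(1-t)/2\geqslant\Psi(t)$. Given $\mathbf X$, the $\zeta_j$ are therefore independent and centered, with $|\zeta_j|\leqslant1$ and variance at most $\chi$. For any function $w$ on $\{0,1\}^n$ and distinct indices,

$$D_{j_1}\cdots D_{j_l}\,\mathbb E\{w(\omega)\mid\mathbf X\}=\mathbb E\{w(\omega)\zeta_{j_1}\cdots\zeta_{j_l}\mid\mathbf X\}.\tag{A.9}$$

*Step 3: tight groups.* The sum defining $S$ runs over the set $\mathcal I$ of tuples of distinct indices $(i_1,\dots,i_\nu)$ with $i_2,\dots,i_\nu\in\mathcal N_{i_1}$. By (C1), $\mathbb E|\mathcal I|\leqslant Cn(nh^d)^{\nu-1}$. Products of the $\zeta_j$ over different index sets are orthogonal, and each set occurs at most $\nu!$ times. Since $0\leqslant v\leqslant1$, (A.9) and the Cauchy–Schwarz inequality give

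$$|S|\leqslant C\chi^{\nu/2}(\mathbb E|\mathcal I|)^{1/2}.$$

For a second bound, let $\eta_i=\Psi'(\varepsilon_i)/f_\theta(\varepsilon_i)$. These variables are independent, centered and bounded by 1. For distinct indices,

$$\int_ID_{i_1}\cdots D_{i_\nu}V\,dt=\mathbb E\big[\{T-\varrho(\theta)\}\eta_{i_1}\cdots\eta_{i_\nu}\mid\mathbf X\big].$$

Indeed, if each error is given its own parameter $\theta_i$, both sides equal the mixed derivative of $\mathbb E(T\mid\mathbf X)$ in $\theta_{i_1},\dots,\theta_{i_\nu}$, evaluated where all parameters equal $\theta$. Orthogonality now gives $|S|\leqslant CR(\mathbb E|\mathcal I|)^{1/2}$. The two bounds account for the third term of (A.6).

*Step 4: groups containing a distant pair.* Let $H_{i,l}$ be the sum of $\zeta_{j_1}\cdots\zeta_{j_l}$ over ordered tuples of distinct elements of $\mathcal N_i$, with $H_{i,0}=1$. Suppose $|X_j-X_i|>h$. By (A.1) and (A.9), for any $\Lambda'\geqslant1$,

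$$\begin{aligned}|A_i^lD_iD_jV|&=\Psi_i\Psi_j\,|\mathbb E(w_{ij}H_{i,l}\mid\mathbf X)|\\&\leqslant\Lambda'\Psi_i\Psi_j(-\partial_i\partial_jV)+\mathbb E\{|H_{i,l}|\mathbb 1(|H_{i,l}|>\Lambda')\mid\mathbf X\}.\end{aligned}$$

The inequality uses $0\leqslant w_{ij}\leqslant1$. It is the point at which submodularity lets pairs control larger groups. Since $\Psi\leqslant2uf_\theta$, formula (5) bounds the integral over $t$ of the first term by $4\Lambda'u^2a_{ij}$. Summing over distant pairs and using (A.7), we get

$$\int_{-1}^1|S_l|\,d\theta\leqslant C\Lambda'\frac{u^2}{h^2}R+Cn^2\sup_{i,t,\theta}\mathbb E\{|H_{i,l}|\mathbb 1(|H_{i,l}|>\Lambda')\}.\tag{A.10}$$

*Step 5: the remainder.* In case (a), use $|H_{i,l}|\leqslant\max(1,|\mathcal N_i|)^\nu$ and $\mathbb P(|\mathcal N_i|\geqslant k)\leqslant(Cn^{-\delta})^k$. With $\Lambda'=k^\nu$ and $k$ a large enough constant, the last term of (A.10) is at most $Cn^{-A}$.

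In case (b), note that $H_{i,l}/l!$ is the coefficient of $x^l$ in $\prod_{j\in\mathcal N_i}(1+x\zeta_j)$. For complex $x$ of modulus 1, we have $|1+x\zeta|^2\leqslant\exp(2\zeta\operatorname{Re}x+\zeta^2)$. Cauchy's estimate therefore gives

$$|H_{i,l}|\leqslant l!\exp\Big(\Big|\sum_{j\in\mathcal N_i}\zeta_j\Big|+\frac12\sum_{j\in\mathcal N_i}\zeta_j^2\Big).$$

Given $X_i$, the variables $\zeta_j\mathbb 1(j\in\mathcal N_i)$, $j\neq i$, are independent, centered and bounded by 1, with variance at most $Ch^d\chi$. For fixed $k\geqslant2$, each such variable $\zeta$ satisfies

$$\mathbb E\exp(\pm k\zeta+k\zeta^2/2)\leqslant1+C_k\mathbb E\zeta^2.$$

Hence $\mathbb E|H_{i,l}|^k\leqslant2(l!)^k\exp(C_k'nh^d\chi)$, which is bounded. With $\Lambda'=n^\delta$, the last term of (A.10) is $O(n^{2-\delta(k-1)})$. This is $O(n^{-A})$ for large $k$.

Substituting Steps 3–5 into (A.8) completes the proof. □

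**Lemma A.3.** *Assume (C1)–(C2).*

*(i) If $d\geqslant5$, $\nu\geqslant2$ and $K$ is not a polynomial of degree less than $\nu$, then $\mathcal R_n(\rho)\geqslant c_\nu n^{-\kappa_\nu}$.*

*(ii) If $K(t)=t^r$ with $r>1$ not an integer, then $\mathcal R_n(\rho)\geqslant n^{-(r+1)/(d+1)-o(1)}$.*

*(iii) If $J$ has a jump in $(0,1)$, then $\mathcal R_n(\rho)\geqslant n^{-2/(d+2)-o(1)}$.*

**Proof of Lemma A.3.** We use repeatedly that a continuous function on $[-1,1]$ which is orthogonal to $\phi^{(\nu)}$ for all $\phi\in C_c^\infty(-1,1)$ is a polynomial of degree less than $\nu$.

(i) We first find an admissible $\Psi$ for which $\varrho$ is not such a polynomial. For $0<2e<a<1-2e$, consider the trapezoid

$$\Psi(t)=\big[\min\{t/2,\ e,\ (a+2e-t)/2\}\big]_+.$$

A change of variables gives

$$-\frac{\partial\varrho(\theta)}{\partial a}=\frac\theta2\int_a^{a+2e}J(t+\theta\Psi(t))\,dt=\frac\theta{2-\theta}\{K(a+2e)-K(a+\theta e)\}.$$

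Suppose that $\varrho$ is a polynomial of degree less than $\nu$ for all these trapezoids. Then so is the displayed derivative, which vanishes at $\theta=0$. Multiplying by $(2-\theta)/\theta$ shows that $K$ is a polynomial of degree less than $\nu$ near $a$. As $a\in(0,1)$ is arbitrary, this contradicts the assumption.

We can thus fix $\Psi$ and $\phi$ with $\int\phi^{(\nu)}\varrho\neq0$. Take $u=\chi=1$ and $h=n^{-\kappa_\nu/2}$. Then

$$n(nh^d)^{\nu-1}=h^{-4},\qquad nh^d=n^{-(d-4)/(4+d(\nu-1))}.$$

Case (a) of Lemma A.2 gives $c\leqslant C(R/h^2+1/n)$, which proves (i).

For the other two parts, let $\psi(x)=(1-|x|)_+/2$, and let $u>0$ be small.

(ii) Take $\Psi(t)=u\psi(t/u-1)$, for which we may use $\chi=2u$. Then $\varrho(\theta)$ equals a constant minus $u^{r+1}W(\theta)$, where, with $a=1+\theta/2$,

$$W(\theta)=\int_0^2\{x+\theta\psi(x-1)\}^r\,dx=\frac{2^{r+1}+2a^r(1-a)}{(r+1)(2-a)}.$$

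This is not a polynomial, because $a^r$ is not a rational function of $a$.

Fix $\delta\in(0,1)$ and take $h=u=n^{-(1+\delta)/(d+1)}$, so that $nh^d\chi\leqslant Cn^{-\delta}$. Let $A=r+2$. The third term in (A.6) is at most $\{n(nh^d\chi)^{\nu-1}\}^{1/2}$, and we fix $\nu$ so large that this is $O(n^{-A})$. Then we fix $\phi$ with $\int\phi^{(\nu)}W\neq0$. Case (b) of Lemma A.2 gives

$$cu^{r+1}\leqslant C(n^\delta R+n^{-A}).$$

Since $n^{-A}=o(u^{r+1})$, we obtain $R\geqslant cn^{-\delta}u^{r+1}$. As $\delta$ is arbitrary, (ii) follows.

(iii) Let $J$ jump by $J_0>0$ at $t_0$. Take $\Psi(t)=u\psi((t-t_0)/u)$, for which we may use $\chi=Cu^2$. Uniformly in $|x|\leqslant1$,

$$K(t_0+ux)=K(t_0)+u\{J(t_0-)x+J_0x_+\}+o(u).$$

Hence, uniformly in $\theta$, $\varrho(\theta)$ equals an affine function of $\theta$ minus $J_0u^2W(\theta)+o(u^2)$, where now

$$W(\theta)=\int_{-1}^1\{x+\theta\psi(x)\}_+\,dx.$$

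For $\theta\geqslant0$ we have $W(\theta)=\frac12+\frac\theta4+\frac{\theta^2}{8+4\theta}$, so $W$ is not a polynomial. Take $h=u=n^{-(1+\delta)/(d+2)}$, so that again $nh^d\chi\leqslant Cn^{-\delta}$. With $A=2$, and with $\nu$ and $\phi$ chosen as in (ii), we obtain $R\geqslant cn^{-\delta}u^2$. □

**Proof of Theorem 3.** *Lower bounds.* Theorem 2 gives $cn^{-1/2}$ in all cases. For integer $r$ and $d\geqslant5$, apply Lemma A.3(i) with $\nu=r$. For noninteger $r$, apply Lemma A.3(ii), and for $d\geqslant5$ also Lemma A.3(i) with arbitrarily large $\nu$, noting that $\kappa_\nu\to2/d$. For $d\leqslant4$, both $\kappa_\nu$ and $2/d$ are at least $1/2$, so nothing more is needed.

*One group.* Consider $k$ observations in a cube of side $h$, with mean covariate $\bar x$. Put $z_i=b^T(X_i-\bar x)$, so that $\sum z_i=0$ and $\|z\|_\infty\leqslant\sqrt d\,h$. The conditional mean of their statistic $L_k$ is $b^T\bar x+\Gamma(z)$, where $\Gamma(z)=\mathbb EL_k(z+\varepsilon)$.

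The quantity $(k-m+1)\partial_i\Gamma$ is the probability that $z_i+\varepsilon_i$ exceeds the $(m-1)$th smallest of the other values. Therefore $\partial_i^2\Gamma\leqslant M/(k-m+1)\leqslant Mm/k$ everywhere, and $2\sum_{i<j}a_{ij}\leqslant Mm$. By symmetry, $z^T\nabla\Gamma(0)=0$. Taylor's formula and (4) give

$$|\Gamma(z)-\Gamma(0)|\leqslant Mm\|z\|_\infty^2.$$

Moreover, $(k-m+1)L_k$ is the sum of all its arguments minus the $m-1$ smallest. Since $\sum z_i=0$, this gives $|\Gamma(z)-\Gamma(0)|\leqslant m^2\|z\|_\infty/k$. Thus

$$|\Gamma(z)-\Gamma(0)|\leqslant C\min(h^2,h/k).\tag{A.11}$$

The same description of $L_k$ shows that

$$|\Gamma(0)-\mathbb E\varepsilon|\leqslant\frac{m^2}k\,\mathbb E\max_{i\leqslant k}|\varepsilon_i-\mathbb E\varepsilon|\leqslant Ck^{-1/2}.\tag{A.12}$$

Finally, $L_k$ is $(m/k)$-Lipschitz in each argument. By the Efron–Stein inequality, its conditional variance is at most $C/k$.

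*The mixture estimator.* For $k\leqslant N/2$, there are at most $N/(2k)$ small cubes, each of side at most $C(k/n)^{1/d}$. Each leaves fewer than $k$ observations unused, so there are at least $N/(2k)$ groups. Hence $T_{U,k}$ has conditional variance at most $C/n$. The same is true for $k>N/2$, and so for $T_U$ by Minkowski's inequality.

By Proposition 3, (A.11) and (A.12), the conditional bias of $T_U$ for $\xi_\tau(x_U)$ is at most

$$C\sum_{k\geqslant m}\pi_k\min\left\{\Big(\frac kn\Big)^{2/d},\ \frac1k\Big(\frac kn\Big)^{1/d}\right\}+C\sum_{k>N/2}\pi_kk^{-1/2}.$$

For integer $r$, this is $O(n^{-2/d})$. Otherwise, use $\pi_k=O(k^{-r})$ and split the first sum at $k=n^{1/(d+1)}$. The bias is then

$$O\big(n^{-2/d}+n^{-(r+1)/(d+1)}+n^{1/2-r}\big),\tag{A.13}$$

with an extra factor $\log n$ on the first term if $r=1+2/d$. Since $n^{1/2-r}=o(n^{-1/2})$, this proves the upper bound in (ii), and in (i) for $d\leqslant4$.

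*The sparse estimator.* Let $n_U$ be the number of groups in $U$. By (A.11) and the variance bound,

$$\mathbb E\big[\{T-\xi_\tau(0)\}^2\mid\mathbf X\big]\leqslant C\Big(h^4+\sum_U\frac1{1+n_U}\Big).$$

This also holds when some $n_U=0$, since then $T=Y_1$. As $nh^d\leqslant1$, each small cube has at least $r$ observations with probability at least $c(nh^d)^r$. Hence

$$\mathbb En_U\geqslant cn(nh^d)^{r-1}\geqslant ch^{-4}.$$

Multinomial counts are negatively associated [10], so $\operatorname{Var}n_U\leqslant\mathbb En_U$. Chebyshev's inequality gives $\mathbb E(1+n_U)^{-1}\leqslant6/\mathbb En_U$. Therefore $R(T)\leqslant Ch^2\leqslant Cn^{-\kappa_r}$. ∎

**Proof of Corollary 2.** For $d\leqslant3$, use the mixture estimator. Its error is $O(n^{-1/2})$, and its bias is $o(n^{-1/2})$ by (A.13). For $d\geqslant4$, note that standard normal errors satisfy (C2). If $s=O(n^{-1/2})$ and $\beta\to0$, Corollary 1(i) gives $\beta\geqslant cn^{-2/d}\geqslant cn^{-1/2}$. ∎

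**Proof of Theorem 4.** Let $v_\alpha(\omega)$ be the minimum in (10). It is nondecreasing, with $v_\alpha(\mathbf 0)=0$ and $v_\alpha(\mathbf 1)=1$. The objective is submodular in the pair $(z,\omega)$, because its nonlinear terms are nonnegative multiples of $-\omega_iz_i$ and $|z_Q-z_{Q^+}|$. Suppose that $z$ and $z'$ are optimal for $\omega$ and $\omega'$. Using $z\vee z'$ for $\omega\vee\omega'$ and $z\wedge z'$ for $\omega\wedge\omega'$ shows that $v_\alpha$ is submodular. The tree estimator is thus spectral.

Fix a level $t$, and put

$$e_Q=\sum_{X_i\in Q}\{\omega_i(t)-p_i(t)\},\qquad\Xi(t)=|e_U|+\sum_{Q\neq U}(|e_Q|-\gamma_Q)_+.$$

For every labeling $z$, summation along the tree gives

$$\Big|\sum_i(1-z_i)(\omega_i-p_i)\Big|=\Big|(1-z_U)e_U-\sum_{Q\neq U}(z_Q-z_{Q^+})e_Q\Big|\leqslant\Xi(t)+P(z).$$

Consequently, for every labeling $z$,

$$-\frac{\Xi(t)}{\alpha N}\leqslant v_\alpha(\omega(t))-G_\alpha(t)\leqslant\mathcal L_\alpha(z,p(t))-G_\alpha(t)+\frac{2P(z)+\Xi(t)}{\alpha N}.\tag{A.14}$$

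Choose $z_Q=\mathbb 1(t<q_{1-\alpha}(o_Q))$, where $o_Q$ is the center of $Q$. For $\alpha=1$ this is the zero labeling, and only the term in $\Xi$ remains. For $\alpha<1$, we have $z_i\neq z_i^*$ only when $t$ lies in an interval of length at most $\sqrt d\,h$ with endpoint $q_{1-\alpha}(X_i)$. On that interval, the excess cost of observation $i$ is $|p_i(t)-\alpha|/\alpha\leqslant M\sqrt d\,h/\alpha$. Hence

$$\int\{\mathcal L_\alpha(z,p(t))-G_\alpha(t)\}\,dt\leqslant Mdh^2/\alpha.$$

For a cube of side $2^{-j}$, we have $\int|z_Q-z_{Q^+}|\,dt\leqslant\sqrt d\,2^{-j}$. The sum of $\gamma_Q$ over all cubes of that side is at most $3\sqrt{2^{jd}N\log n}$, by the Cauchy–Schwarz inequality. Integrating (A.14) and using (A.3), we obtain

$$|T_U-\rho(\bar X)|\leqslant C\Big\{h^2+\sqrt{\frac{\log n}n}\sum_{j=1}^{j_0}2^{j(d/2-1)}+\frac1n\int\Xi(t)\,dt\Big\}.\tag{A.15}$$

By (A.4), $\|e_Q\|_2\leqslant C\sqrt n\,(1+|t|)^{-3/2}$ for every $Q$. By Hoeffding's inequality, $\mathbb P(|e_Q|>\gamma_Q\mid\mathbf X)\leqslant2n^{-18}$, so that $\|(|e_Q|-\gamma_Q)_+\|_2\leqslant2n^{-8}$. The geometric mean of these two bounds, with weights $3/4$ and $1/4$, gives

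$$\|(|e_Q|-\gamma_Q)_+\|_2\leqslant Cn^{-13/8}(1+|t|)^{-9/8}.$$

The tree has at most $Cn$ cubes, so the last term of (A.15) has $L^2$ norm $O(n^{-1/2})$. The other two terms together are of order $(\log n/n)^{1/2}$ if $d=1$, of order $n^{-1/2}(\log n)^{3/2}$ if $d=2$, and of order $(\log n/n)^{2/(d+2)}$ if $d\geqslant3$. This proves the upper bound in (i). The lower bound follows from Theorem 2 and Lemma A.3(i) with $\nu=2$.

Part (ii) follows from (i), Theorem 2 and Lemma A.3(iii).

The first claim of (iii) is Lemma A.3(i). Since $\kappa_3<\kappa_2=4/(d+4)$ for $d\geqslant5$, the rate $n^{-4/(d+4)}$ forces $K$ to be quadratic. This means that $K(t)=(1-a)t+at^2$ with $0<a\leqslant1$. Conversely, for such $K$, combine the sparse estimator for $r=2$, with weight $a$, and the estimator (7) built from the mean responses in the cubes $U$, with weight $1-a$. This estimator is spectral and attains that rate. ∎
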